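# Heavy-tailed return times from self-excitation with applications to the extrapolation of extreme events

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-law return times of extreme events are often explained by independent waiting times with infinite mean, which lead to the fractional compound Poisson process. We ask whether self-excitation can produce such return times, and whether they then grow with the threshold in the same way. The answer depends on the tail index $\alpha$ of the excitation kernel. If $\alpha>1/2$ or the kernel has finite mean, no choice of the other Hawkes parameters gives a limit law with tail index below one. If $\alpha<1/2$, the waiting times of a nearly critical Hawkes process with low rate have, in the limit, the tail index $\beta=\alpha/(1-\alpha)$. Every $\beta\in(0,1)$ thus occurs. The inter-exceedance times of high thresholds converge to a mixture distribution whose continuous part has the same tail index but is not Mittag-Leffler. Their scale grows like $p^{-(1+\beta)/(2\beta)}$ in the exceedance probability $p$, instead of $p^{-1/\beta}$.

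## 1 Introduction

Storms, floods and earthquakes tend to arrive in groups separated by long quiet periods. In the peaks-over-threshold framework this behaviour is described by the *inter-exceedance times* (IETs), the gaps between successive events whose magnitudes exceed a threshold. A model for the IETs should describe the data at hand and also predict the IETs of thresholds that have rarely been crossed.

Dependent magnitudes give the limiting IET distribution an atom at zero (Ferro and Segers, 2003). Independent waiting times with infinite mean lead to the Mittag-Leffler distribution (Hees et al., 2021). Mathieu et al. (2023) combine both mechanisms in the fractional compound Poisson process (FCPP). Its parameter $\beta$ has two roles. It is the tail index of the IETs, and it determines how their scale grows with the threshold.

Mathieu et al. also compare the FCPP with a Hawkes process with exponential kernel. In their simulations the latter fails to reproduce heavy upper tails, and they count extrapolation among the advantages of the FCPP. This leaves open whether the failure is due to the kernel or to self-excitation itself. It also leaves open whether a Hawkes process with heavy-tailed return times would obey the same extrapolation rule.

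Hawkes and Oakes (1974) reduce the void probabilities of a Hawkes process to a nonlinear integral equation. Saichev and Sornette (2007) apply this approach to earthquake recurrence times. Their linearised formula suggests that the return times inherit the tail index $\alpha$ of the kernel. Brémaud and Massoulié (2001) construct stationary critical Hawkes processes for $\alpha<1/2$, and Kirchner (2017) describes their Palm version by the backward trees of Kallenberg (1977). Sornette (2026) studies the probability that a critical cascade reaches a fixed window from far away. Nearly critical Hawkes processes have scaling limits governed by fractional Riccati equations (Jaisson and Rosenbaum, 2016; El Euch and Rosenbaum, 2019; Jusselin and Rosenbaum, 2020). To our knowledge, the tail of the critical return time has not been determined. The difficulty is that a long gap corresponds to a Riccati equation with a non-integrable source.

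The goal of this work is to answer both questions. The linearised exponent turns out to be incorrect at criticality, and the two roles of $\beta$ separate.

Section 2 introduces the model and Section 3 contains the asymptotic results. Section 4 compares the two extrapolation rules, and Section 5 concludes. All proofs are given in the Supplementary Material.

## 2 Self-exciting event times

Let $h$ be a probability density on $(0,\infty)$ with tail $\bar H(y)=\int_y^\infty h$, and let $m\in[0,1]$. A *family* consists of a root and all its descendants, where a point at $z$ has a Poisson process of children with intensity $mh(\cdot-z)$. For $m<1$ and $\lambda>0$, the stationary Hawkes process $N$ with kernel $mh$ and mean rate $\lambda$ is the union of independent families whose roots form a Poisson process of rate $(1-m)\lambda$.

Seen from a typical event at time $0$, the process is $N^0=N+\mathcal T_m$, where $\mathcal T_m$ is the family of that event and is independent of $N$. It is the union of independent families rooted at
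$$0,\quad -Y_1,\quad -Y_1-Y_2,\quad\dots,\quad -Y_1-\dots-Y_\ell .$$
Here the $Y_i$ are i.i.d. with density $h$, and $\ell$ is independent of them with $\mathbb P(\ell\ge k)=m^k$ (Kallenberg, 1977; Kirchner, 2017).

We also admit the *critical model* $(m,\lambda)=(1,0)$, in which $\ell=\infty$ and $N^0=\mathcal T_1$. A stationary process with positive rate has waiting times with finite mean, so an exact infinite-mean law can only appear in a limit of this kind.

Let $0=T_0<T_1<\dots$ be the non-negative points of $N^0$ and $W_n=T_n-T_{n-1}$. The magnitudes $(X_n)$ are stationary and independent of $N^0$. For a threshold $u$ we write $p=p(u)=\mathbb P(X_0>u)$ and, given $X_0>u$,
$$\tau(u)=\min\{k\ge1:X_k>u\},\qquad T(u)=T_{\tau(u)}.$$
The case $p=1$ corresponds to fitting a Hawkes process directly to the exceedance times. The kernel enters the results through the decreasing function
$$a(R)=\int_0^\infty(1-e^{-y/R})h(y)\,dy .$$

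## 3 Asymptotic models for inter-exceedance times under self-excitation

### Background

If the magnitudes have extremal index $\theta\in(0,1]$ and satisfy the mixing condition of Ferro and Segers (2003), then
$$p(u)\tau(u)\xrightarrow{d}T_\theta\sim(1-\theta)\varepsilon_0+\theta\,\mathrm{Exp}(\theta)\quad\text{as }p(u)\to0, \tag{1}$$
where $\varepsilon_0$ is the Dirac measure at zero. For i.i.d. waiting times with tail index $\beta\in(0,1)$, Mathieu et al. (2023) obtain
$$T(u)/b_0(1/p)\xrightarrow{d}(1-\theta)\varepsilon_0+\theta\,\mathrm{ML}(\beta,\theta^{-1/\beta}), \tag{2}$$
with $b_0$ regularly varying of index $1/\beta$. The Mittag-Leffler distribution has mass of order $x^\beta$ below small $x$ and of order $x^{-\beta}$ above large $x$.

### Kernels with short memory

**Theorem 1.** *Let $h$ be square integrable. Assume that $h$ has finite mean or that $\bar H$ is regularly varying with index $-\alpha$, where $1/2<\alpha\le1$. Let $T^{(n)}$ be the IET for i.i.d. magnitudes and arbitrary parameters $m_n<1$, $\lambda_n>0$, $p_n\in(0,1]$. If $T^{(n)}/\sigma_n\xrightarrow{d}T$ for constants $\sigma_n>0$ and a finite random variable $T$, then*
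$$\mathbb P(T>x)=O(x^{-1}\log x)\quad\text{as }x\to\infty .$$
*In particular, $T$ does not have the distribution in (2) for any $\beta<1$.*

A change of the time scale of $h$ is absorbed by $\sigma_n$. The theorem therefore covers all exponential kernels and explains the simulation results mentioned above. It also covers kernels with infinite mean and $\alpha>1/2$.

### Kernels with long memory

**Condition 2.** The density $h$ is regularly varying at infinity with index $-1-\alpha$, where $0<\alpha<1/2$.

Under this condition we put
$$\beta=\frac{\alpha}{1-\alpha}\in(0,1),$$
and define $A$ and $b$ by
$$A\big(Ra(R)\big)=a(R),\qquad a\big(b(1/p)\big)^2=p .$$
Since $Ra(R)$ increases strictly from $0$ to $\infty$, the function $A$ is well defined. It is regularly varying with index $-\beta$, while $b$ has index $1/(2\alpha)$.

Let $\pi_p\in(0,1]$ solve $1-\pi_p=(1-p)e^{-\pi_p}$. This is the probability that a critical family with i.i.d. magnitudes contains an exceedance. We have $\pi_1=1$ and $\pi_p\sim\sqrt{2p}$ as $p\to0$.

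Finally, let $I^\alpha g(y)=\Gamma(\alpha)^{-1}\int_0^y(y-z)^{\alpha-1}g(z)\,dz$. For bounded integrable $g\ge0$, let $V$ be the unique bounded solution of $V=I^\alpha(g-V^2/2)$, and set
$$\mathcal J(g)=\int_0^\infty g-\frac12\int_0^\infty V^2 .$$
Lemma S3 shows that this is well defined. With $\nu(y)=\alpha y^{-1-\alpha}/\Gamma(1-\alpha)$ we put
$$K_\alpha=\lim_{\eta\downarrow0}\mathcal J(\nu 1_{(\eta,\infty)}),\qquad \psi(x)=\mathcal J(1_{(0,x]}).$$
Both depend on the kernel only through $\alpha$.

**Theorem 3.** *Assume Condition 2 and consider the critical model.*

*(a) The waiting times $(W_n)$ are well defined and stationary. Their finite-dimensional distributions are the limits of those of the stationary Hawkes process as $m\uparrow1$ and $\lambda\downarrow0$.*

*(b) We have $0<K_\alpha<\infty$, and*
$$\mathbb P(W_1>t)\sim(1-\beta)K_\alpha A(t)\quad\text{as }t\to\infty .$$
*Hence the waiting times have tail index $\beta=\alpha/(1-\alpha)$.*

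*(c) Let the magnitudes be i.i.d. If $p\in(0,1]$ and $t$ vary so that $p/a(t)^2\to\infty$, then*
$$\mathbb P(T(u)>t)\sim\frac{\pi_p}{p}\,\mathbb P(W_1>\pi_pt).$$

**Remark 4.** The exponent can be understood heuristically. The ancestral line of the event at $0$ begins with a jump of length about $R$ or more with probability about $R^{-\alpha}$. Beyond such a jump lie about $R^{2\alpha}$ relatives at distance of order $R$. Each has a child in $(0,t]$ with probability about $tR^{-1-\alpha}$. A gap of length $t$ therefore needs $R\gtrsim t^{1/(1-\alpha)}$, which is much longer than the gap itself.

**Remark 5.** Letting $m\uparrow1$ with $\lambda$ fixed gives the process of Brémaud and Massoulié (2001). By Lemma S1 and (S12), the limiting probability of no event in $(0,t]$ is
$$\exp\{-(1+o(1))\lambda K_\alpha\,tA(t)\}.$$
This is a stretched exponential with exponent $(1-2\alpha)/(1-\alpha)$. The linearised formula of Saichev and Sornette (2007) gives $1-\alpha$, which agrees only to first order in $\alpha$. The quantity $K_\alpha tA(t)$ is the asymptotic size of an analogue, for long one-sided jumps, of the branching capacity of a ball (Zhu, 2016; Aurillard, 2026).

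The next theorem is the counterpart of (2).

**Theorem 6.** *Assume Condition 2 and (1). Let $(m,\lambda)$ depend on $u$ so that*
$$1-m=o(\sqrt p)\quad\text{and}\quad\lambda p\,b(1/p)\to0 ,$$
*which holds in particular in the critical model. Then $\psi'$ is the continuous survival function of a positive random variable $Z_\alpha$, and as $p\to0$,*
$$\frac{T(u)}{b(1/p)}\xrightarrow{d}(1-\theta)\varepsilon_0+\theta\,\mathrm{Law}\big(\theta^{-1/(2\alpha)}Z_\alpha\big).$$
*Moreover,*
$$\mathbb P(Z_\alpha>x)\sim(1-\beta)K_\alpha2^{(1-\beta)/2}x^{-\beta}\quad(x\to\infty),$$
$$\mathbb P(Z_\alpha\le x)\sim\frac{x^{2\alpha}}{2\Gamma(1+2\alpha)\cos\pi\alpha}\quad(x\to0).$$
*Since $2\alpha=2\beta/(1+\beta)>\beta$, the variable $Z_\alpha$ is not Mittag-Leffler distributed.*

**Remark 7.** The condition on $\lambda$ says that the mean IET $1/(\lambda p)$ is much larger than a typical IET. If instead $\lambda p\,b(1/p)\to c>0$ and the magnitudes are i.i.d., Lemma S1 and (S10) give the limiting survival function $\psi'(x)e^{-c\psi(x)}$. The power law then has a stretched exponential cut-off.

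## 4 Extrapolation to higher thresholds

Consider the critical Hawkes waiting times and an i.i.d. sequence with the same marginal distribution. In both cases the IETs have the atom $1-\theta$ and the tail index $\beta$. Dividing the exceedance probability by $k$ multiplies their scale asymptotically by
$$k^{1/\beta}\ \text{ under (2)},\qquad k^{(1+\beta)/(2\beta)}\ \text{ under Theorem 6}.$$
The FCPP rule thus overstates the return times of a self-exciting process by the factor $k^{(1-\beta)/(2\beta)}$.

Table 1 shows the size of the effect. The values $0.88$ and $0.77$ are those reported by Mathieu et al. (2023) for cyclones at their Locations B and C. They serve only as plausible tail indices, and we do not claim that these cyclones are self-exciting.

| $\beta$ | kernel index $\alpha$ | FCPP | self-excitation |
|---|---|---|---|
| 0.88 | 0.468 | 187 | 137 |
| 0.77 | 0.435 | 396 | 199 |
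| 0.50 | 0.333 | 10000 | 1000 |

*Table 1: Growth of the IET scale when the exceedance probability is divided by 100.*

In both models the extrapolation exponent is the reciprocal of the exponent at zero of the continuous part of the limit. The upper tail gives the same number for the FCPP, but not under self-excitation.

## 5 Conclusion

Self-excitation can generate return times with any tail index $\beta\in(0,1)$, using a kernel with index $\beta/(1+\beta)<1/2$. Kernels with index above $1/2$ cannot do so. Long-memory Hawkes processes have their own threshold limit and their own extrapolation rule, so a heavy upper tail alone does not justify the rule of the FCPP.

We have not treated the boundary case $\alpha=1/2$ or kernels whose shape changes with the threshold. We also know no closed form for $K_\alpha$.

## Supplementary Material

Throughout, $\kappa=1-m$, functions on $(0,\infty)$ are extended by zero, and $\hat h(\xi)=\int e^{-i\xi y}h(y)\,dy$. The letters $c,C$ denote positive constants. We use Karamata's theorem, Potter's bounds and the monotone density theorem as in Bingham et al. (1987).

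If $\bar H$ is regularly varying with index $-\alpha\in(-1,0)$, then as $R\to\infty$,
$$a(R)\sim\Gamma(1-\alpha)\bar H(R),\qquad 1-\hat h(\xi/R)\sim(i\xi)^\alpha a(R)\quad(\xi\ne0).$$
If $\alpha=1$ or the mean is finite, both $a(R)$ and $|1-\hat h(1/R)|$ are asymptotic to $R^{-1}\int_0^R\bar H$, which has index $-1$ (Bingham et al., 1987, §8.1; Pitman, 1968).

Also, $|\hat h|$ is bounded away from $1$ outside any neighbourhood of $0$, and $|1-\hat h|\le|1-m\hat h|+\kappa\le2|1-m\hat h|$. In all these cases, therefore,
$$|1-m\hat h(\xi)|\ge\max\{\kappa,\;c\,a(1/|\xi|)\}. \tag{S1}$$

### S.1 Void probabilities

Put
$$S_{p,m}(t)=\mathbb E(1-p)^{\mathcal T_m(0,t]},\qquad\Psi_{p,m}(t)=\int_0^tS_{p,m},$$
with $0^0=1$ and $(1-p)^\infty=0$. The function $\Psi_{p,m}$ is concave. Deleting each parent-child link of $\mathcal T_1$ independently with probability $\kappa$ and keeping the component of $0$ gives $\mathcal T_m$. Under this coupling $\mathcal T_m\uparrow\mathcal T_1$, so $\Psi_{p,m}\to\Psi_{p,1}$ as $m\uparrow1$.

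Mark each point independently with probability $p$. Let $v_t(y)$ be the probability that a family rooted at $-y$ has a marked point in $[-t,0)$. Conditioning on the first generation gives
$$v_t=1-(1-p1_{(0,t]})\,e^{-mh*v_t}. \tag{S2}$$

**Lemma S1.** *For $m<1$ we have $\kappa\int v_t=p\Psi_{p,m}(t)$, and $N$ has no marked point in $(0,t]$ with probability $e^{-\lambda p\Psi_{p,m}(t)}$. For all admissible $(m,\lambda)$,*
$$\mathbb E(1-p)^{N^0(0,t]}=S_{p,m}(t)\,e^{-\lambda p\Psi_{p,m}(t)} .$$
*For i.i.d. magnitudes the left side equals $\mathbb P(T(u)>t)$.*

*Proof.* Fix a finite marked family. Let $D_z$ be the distance from a marked point $z$ to the next one, with $D_z=\infty$ for the last. The shifts that put a marked point into $[-t,0)$ have Lebesgue measure $\sum_z\min(t,D_z)$. The mean family size is $1/\kappa$, and the family seen from a typical member is $\mathcal T_m$. Hence $\int v_t=(p/\kappa)\,\mathbb E\min(t,D_0)=(p/\kappa)\Psi_{p,m}(t)$.

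The number of families of $N$ with a marked point in $(0,t]$ is Poisson with mean $\kappa\lambda\int v_t$. Independence of $N$ and $\mathcal T_m$ gives the last formula, which is the definition of $S_{p,1}$ in the critical model. ∎

For measurable $f\ge0$ on $(0,\infty)$ let $v(y)=1-\mathbb E\exp\{-\sum_zf(-z)\}$, where the sum runs over a family rooted at $-y$. Then $v=1-e^{-f-mh*v}$. This equation has only one bounded non-negative solution, because the difference $d$ of two solutions satisfies $|d|\le h^{*k}*|d|\to0$. Equivalently,
$$v-mh*v+G(v)=f,\qquad G(v)=-\log(1-v)-v\ge v^2/2. \tag{S3}$$
Taking suprema in $v\le1-e^{-\sup f-\sup v}$ shows that
$$G(v)\le\sup f. \tag{S4}$$

For integrable $f$ put $J_m(f)=\int f-\int G(v)$. If $m<1$, then $\int v\le\kappa^{-1}\int f$, and integrating (S3) gives $J_m(f)=\kappa\int v$. As $m\uparrow1$, the function $v$ increases to its value at $m=1$, so $J_m(f)\to J_1(f)$.

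By its definition, $v$ is monotone and subadditive in $f$. Hence, for every $m\le1$, the functional $J_m$ is monotone and subadditive with $0\le J_m(f)\le\int f$. In particular,
$$|J_m(f)-J_m(\tilde f)|\le\|f-\tilde f\|_1. \tag{S5}$$
For $p<1$ and $q=-\log(1-p)$, Lemma S1 gives
$$p\Psi_{p,m}(t)=J_m(q1_{(0,t]}), \tag{S6}$$
and this extends to $m=1$ by taking limits.

We need a second representation, which includes $p=1$. Let $v^\circ(y)$ be the probability that a family rooted at $-y$ has a marked point before time $0$. Then $v_t=v^\circ$ on $(0,t]$. By (S2), the function $v_t(t+\cdot)$ solves (S3) with source
$$f_t(y)=m\int_0^tv^\circ(z)\,h(t+y-z)\,dz .$$
Thus $p\Psi_{p,m}(t)=\kappa\int_0^tv^\circ+J_m(f_t)$ for $m<1$. As $m\uparrow1$, the source $f_t$ increases in $L^1$ to its value at $m=1$. By (S5), at $m=1$,
$$p\Psi_{p,1}(t)=J_1(f_t). \tag{S7}$$

### S.2 Two auxiliary results

The first lemma is a test function bound of the kind used for semilinear equations by Baras and Pierre (1984).

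**Lemma S2.** *Let $m<1$, and let $v\ge0$ be bounded and integrable with $v-mh*v+v^2/2\le f$. For measurable $\varphi:(0,\infty)\to(0,1]$ put $\chi=1-\varphi$ and $\mathcal D\chi(y)=\chi(y)-m\int h(z)\chi(y+z)\,dz$. Then*
$$\kappa\int v\le\int f\varphi+\frac12\int\frac{(\mathcal D\chi)^2}{\varphi}.$$

*Proof.* We have
$$\kappa\int v=\int(v-mh*v)(\varphi+\chi)\le\int f\varphi+\int\Big(v\,\mathcal D\chi-\frac{v^2\varphi}{2}\Big).$$
Maximise the last integrand over $v$. ∎

Under Condition 2 take $\varphi_L(y)=\min(1,\sqrt{y/L})$. This function is increasing and subadditive, so $0\le\mathcal D\chi\le(\kappa+\int h\varphi_L)1_{(0,L)}$. Since $\alpha<1/2$, Karamata's theorem gives $\int h\varphi_L\le Ca(L)$ for large $L$. Letting $m\uparrow1$, we obtain for integrable $f\ge0$ and large $L$
$$J_1(f)\le\int f\varphi_L+CL\,a(L)^2. \tag{S8}$$

The second lemma is a Riccati limit of the type cited in Section 1, in the half-line form that we need.

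**Lemma S3.** *Assume Condition 2, and let $g\ge0$ be bounded and integrable. The equation $V=I^\alpha(g-V^2/2)$ has a unique bounded solution, and $0\le V\le I^\alpha g\in L^2$. If $R\to\infty$ and $\kappa=o(a(R))$, with $\kappa=0$ allowed, then*
$$\frac{J_m\big(a(R)^2g(\cdot/R)\big)}{R\,a(R)^2}\to\mathcal J(g).$$

*Proof.* Write $a=a(R)$ and $h_R(y)=Rh(Ry)$. Let $v$ solve (S3) with $f=a^2g(\cdot/R)$, and put
$$V_R(y)=v(Ry)/a,\qquad\rho_R=g-a^{-2}G(aV_R).$$
The ratio in the lemma equals $\int\rho_R$. By (S4) and $J_m\ge0$,
$$0\le V_R\le B:=\sqrt{2\|g\|_\infty},\qquad\|\rho_R\|_\infty\le\|g\|_\infty,\qquad\|\rho_R\|_1\le2\|g\|_1 .$$
In particular, $a^{-2}G(aV_R)=(1+O(a))V_R^2/2$ uniformly. Iterating (S3) gives
$$V_R=U_R\rho_R,\qquad U_R\rho=a\sum_{k\ge0}m^kh_R^{*k}*\rho .$$

On $L^1\cap L^2$, the operator $I^\alpha$ is the Fourier multiplier $(i\xi)^{-\alpha}$, and $U_R$ is the multiplier $M_R(\xi)=a/(1-m\hat h(\xi/R))$. For $m=1$ the latter follows by letting $m\uparrow1$ and using the bound below.

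We have $M_R(\xi)\to(i\xi)^{-\alpha}$ pointwise. By (S1), $|M_R(\xi)|\le Ca(R)/a(R/|\xi|)$. For $|\xi|\le1$ this is at most $C|\xi|^{-\gamma}$ with $\alpha<\gamma<1/2$, by Potter's bounds. For $|\xi|\ge\xi_1\ge1$ it is at most $Ca(R)/a(R/\xi_1)$, which tends to $C\xi_1^{-\alpha}$.

We now use $|\hat\rho|\le\|\rho\|_1$ and dominated convergence on $|\xi|\le\xi_1$, use Plancherel's identity outside, and let $\xi_1\to\infty$. This gives
$$\|I^\alpha\rho\|_2\le C(\|\rho\|_1+\|\rho\|_2),\qquad\|(U_R-I^\alpha)\rho\|_2\le\delta_R(\|\rho\|_1+\|\rho\|_2), \tag{S9}$$
with $\delta_R\to0$ independent of $\rho$. Consequently,
$$V_R=I^\alpha(g-V_R^2/2)+e_R,\qquad\|e_R\|_2\to0 .$$

In the norm $\|\rho\|_{(s)}=\|e^{-s\,\cdot}\rho\|_2$, the operator $I^\alpha$ has norm at most $s^{-\alpha}$. Choose $s$ with $Bs^{-\alpha}\le1/2$. Then $\|V_R-V_{R'}\|_{(s)}\le2\|e_R-e_{R'}\|_{(s)}$, so $V_R$ converges in this norm to a solution $V$ with $0\le V\le B$. The same estimate with a larger $s$ proves uniqueness among bounded solutions.

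Finally, $0\le V_R\le U_Rg$, and $U_Rg\to I^\alpha g$ in $L^2$. Hence $V\le I^\alpha g$ and $V_R\to V$ in the unweighted $L^2$ norm. Therefore $\int\rho_R\to\mathcal J(g)$. ∎

We record two consequences. First, let $p\to0$, $\kappa=o(\sqrt p)$ and $b=b(1/p)$. By (S5), (S6), $q\sim p$ and Lemma S3,
$$\Psi_{p,m}(bx)/b\to\psi(x),\qquad S_{p,m}(bx)\to\psi'(x). \tag{S10}$$
The first limit shows that $\psi$ is concave and non-decreasing. The second then holds wherever $\psi'$ exists.

Second, write the solution for $g=1_{(0,x]}$ as $x^\alpha\tilde V(\cdot/x)$, and let $k=I^\alpha1_{(0,1]}$. Then $\tilde V=k-x^{2\alpha}I^\alpha(\tilde V^2/2)$ and $0\le\tilde V\le k$, where $k$ is bounded and in $L^2$. By (S9), $\tilde V\to k$ in $L^2$ as $x\to0$. Since
$$\|k\|_2^2=\frac2\pi\int_0^\infty\frac{1-\cos\xi}{\xi^{2+2\alpha}}\,d\xi=\frac1{\Gamma(2+2\alpha)\cos\pi\alpha},$$
we obtain
$$x-\psi(x)\sim\frac{x^{1+2\alpha}}{2\Gamma(2+2\alpha)\cos\pi\alpha}\quad(x\to0). \tag{S11}$$

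### S.3 Proof of Theorem 1

We drop the index $n$ from the parameters and write $S_n$, $\Psi_n$. By Lemma S1, $\mathbb ET^{(n)}\le1/(\lambda p)$. If $\lambda p\sigma\not\to0$, Fatou's lemma along a subsequence gives $\mathbb ET<\infty$, and the claim follows.

Assume therefore that $\lambda p\sigma\to0$. Then $S_n(\sigma x)\to\mathbb P(T>x)$ at continuity points, so $S_n(\infty)\to0$. We have $S_n(\infty)\ge\mathbb P(\mathcal T_m=\{0\})\ge\kappa/e$. Since $\mathcal T_m$ has mean size $\kappa^{-2}$, Jensen's inequality also gives $S_n(\infty)\ge(1-p)^{1/\kappa^2}$. Hence $\kappa\to0$ and $\kappa^2/p\to0$. Define $R$ by $a(R)=\kappa$, and put $s=R\kappa^2/p=o(R)$.

*The scale $\sigma$ is at least of order $s$.* Let $r=\sum_{k\ge1}m^kh^{*k}$. By Plancherel's identity and (S1), splitting at $|\xi|=1/R$ and $|\xi|=1$,
$$\|r\|_2^2\le\frac{C}{R\kappa^2}+C\int_1^R\frac{dy}{y^2a(y)^2}+C\|h\|_2^2\le\frac{C}{R\kappa^2}.$$
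The last step is Karamata's theorem, as the integrand is regularly varying with index greater than $-1$.

On $(0,\infty)$, the process $\mathcal T_m$ has intensity $r(x)+\int r(y)r(x+y)\,dy\le r(x)+\|r\|_2^2$. Thus
$$1-S_n(t)\le p\big(\sqrt t\,\|r\|_2+t\|r\|_2^2\big)\le C\big(\sqrt{t/s}+t/s\big).$$
If $\sigma/s\to0$ along a subsequence, then $\mathbb P(T>x)=1$ for all $x$, which is impossible. So $\sigma\ge cs$ for large $n$.

*The tail beyond $s$.* Put $w=mh*v_t$ and $\tilde v=1-e^{-w}$. Then $w\ge\tilde v+\tilde v^2/2$, and $0\le v_t-\tilde v\le p1_{(0,t]}$ by (S2). Therefore
$$v_t-mh*v_t+v_t^2/2\le2(v_t-\tilde v)\le2p1_{(0,t]}.$$
Apply Lemma S2 with $\chi(y)=(1-\delta)e^{-y/R}$, where $0<\delta<1$. Here $\varphi(y)\le\delta+y/R$ and $\mathcal D\chi=(1-m^2)\chi\le2\kappa\chi$, so
$$\frac12\int\frac{(\mathcal D\chi)^2}{\varphi}\le2\kappa^2R\int_0^{1-\delta}\frac{z}{1-z}\,dz\le2\kappa^2R\log\frac1\delta .$$
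By Lemma S1,
$$tS_n(t)\le\Psi_n(t)\le2t(\delta+t/R)+2s\log(1/\delta).$$
Take $t=cxs$ and $\delta=1/x$. Since $s/R\to0$, every continuity point $x>1$ satisfies
$$\mathbb P(T>x)\le\limsup_nS_n(cxs)\le\frac2x+\frac{2\log x}{cx}.\qquad∎$$

### S.4 Proof of Theorem 3

Here $m=1$, and we write $S_p$, $\Psi_p$. Note that $\pi_p/\sqrt p$ is bounded above and below on $(0,1]$. We first prove that
$$p\Psi_p(t)\sim K_\alpha\,\pi_pt\,A(\pi_pt)\quad\text{whenever }a(t)/\pi_p\to0. \tag{S12}$$
Define $R$ by $Ra(R)=\pi_pt$, so that $\pi_ptA(\pi_pt)=Ra(R)^2$. The assumption implies $t\to\infty$ and $Ra(R)/(ta(t))\to\infty$. Hence $R/t\to\infty$ and $\pi_pt\to\infty$.

*Step 1: $\int_0^tv^\circ\sim\pi_pt$.* For $p=1$ we have $v^\circ\equiv1$. For $p<1$, the function $v^\circ$ solves (S3) with $f\equiv q=G(\pi_p)$, and $v^\circ\le\pi_p$ by (S4). Since $G'(v)\ge v$,
$$v^\circ-h*v^\circ=G(\pi_p)-G(v^\circ)\ge\pi_p(\pi_p-v^\circ)/2 .$$
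Integrate against $e^{-y/t}$. The left side gives $a(t)\int v^\circ(y) e^{-y/t}dy\le a(t)\pi_pt$. Thus
$$0\le\int_0^t(\pi_p-v^\circ)\le2e\,t\,a(t)=o(\pi_pt).$$

*Step 2: the source away from zero.* We have $h(R)\sim\alpha a(R)/(\Gamma(1-\alpha)R)$ and $t=o(R)$. By Step 1 and the uniform convergence theorem for regularly varying functions, for each $y>0$,
$$\frac{f_t(Ry)}{a(R)^2}\sim\frac{\pi_pt\,h(R)\,y^{-1-\alpha}}{a(R)^2}\to\nu(y).$$
By Potter's bounds the convergence holds in $L^1(\eta,\infty)$ for each $\eta>0$. Then (S5) and Lemma S3 give
$$\frac{J_1(f_t1_{(\eta R,\infty)})}{Ra(R)^2}\to K(\eta):=\mathcal J(\nu1_{(\eta,\infty)}).$$

*Step 3: the source near zero.* Using $v^\circ\le\pi_p$ and Karamata's theorem,
$$\int_0^{\eta R}f_t(y)\sqrt y\,dy\le\pi_pt\int_0^{\eta R+t}\sqrt y\,h(y)\,dy\le(C+o(1))\,\pi_pt\sqrt{\eta R}\,a(\eta R),$$
with $C$ independent of $\eta$. Now (S8) with $L=\zeta R$ yields
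$$\limsup\frac{J_1(f_t1_{(0,\eta R]})}{Ra(R)^2}\le C\big(\eta^{1/2-\alpha}\zeta^{-1/2}+\zeta^{1-2\alpha}\big).$$
For $\zeta=\eta^{1/2-\alpha}$, the right side is a quantity $e(\eta)$ that tends to $0$ with $\eta$.

*Step 4: proof of (S12).* By (S7) and the monotonicity and subadditivity of $J_1$, all limit points of $p\Psi_p(t)/(Ra(R)^2)$ lie in $[K(\eta),K(\eta)+e(\eta)]$. As a limit of monotone functionals, $\mathcal J$ is monotone. So $K(\eta)$ increases to a finite limit $K_\alpha$ as $\eta\downarrow0$, and the ratio converges to $K_\alpha$. For small $\delta>0$,
$$K_\alpha\ge\mathcal J(\delta1_{[1,2]})\ge\delta-\tfrac12\delta^2\|I^\alpha1_{[1,2]}\|_2^2>0 .$$
This proves (S12).

*Step 5: differentiation.* For fixed $c>1$, (S12) also applies at $ct$ and $t/c$. Hence $\Psi_p(c^{\pm1}t)/\Psi_p(t)\to c^{\pm(1-\beta)}$. Since $S_p$ is non-increasing,
$$\frac{\Psi_p(ct)-\Psi_p(t)}{(c-1)t}\le S_p(t)\le\frac{\Psi_p(t)-\Psi_p(t/c)}{(1-1/c)t}.$$
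Letting $c\downarrow1$ gives
$$S_p(t)\sim(1-\beta)K_\alpha\frac{\pi_p}{p}A(\pi_pt). \tag{S13}$$

*Step 6: conclusion.* Fix $t$. By (S10), at every point $x>0$ where $\psi'$ exists,
$$\mathbb P(\mathcal T_1(0,t]<\infty)=\lim_{p\downarrow0}S_p(t)\ge\psi'(x).$$
The right side tends to $1$ as $x\to0$, by (S11) and concavity. By (S13), $S_{1/2}(\infty)=0$, so $\mathcal T_1(0,\infty)=\infty$ almost surely. The points are distinct because $h$ is a density. Hence $(W_n)$ is well defined.

We have $\mathcal T_m\uparrow\mathcal T_1$ and $\mathbb P(N(0,t]>0)\le\lambda t$. So $N^0$ coincides with $\mathcal T_1$ on $(0,t]$ with probability tending to one as $m\uparrow1$ and $\lambda\downarrow0$. The waiting times of a Palm version are stationary, and this passes to the limit, which proves (a).

Parts (b) and (c) follow from (S13), because $\mathbb P(W_1>t)=S_1(t)$ and $\mathbb P(T(u)>t)=S_p(t)$. ∎

### S.5 Proof of Theorem 6

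Write $b=b(1/p)$, and let $Q$ be the right derivative of $\psi$. By (S11) and the monotone density theorem, $1-Q(x)$ has the stated behaviour at zero.

For the behaviour at infinity, note that $A(b\,a(b))=a(b)=\sqrt p$ and $\pi_p\sim\sqrt2\,a(b)$. For fixed $x$ and $p\to0$, it follows that
$$\frac{\pi_pbx\,A(\pi_pbx)}{pb}\to(\sqrt2x)^{1-\beta},\qquad\frac{a(bx)}{\pi_p}\to\frac{x^{-\alpha}}{\sqrt2},\qquad\frac{\Psi_{p,1}(bx)}{b}\to\psi(x)>0 .$$
Given $x_n\to\infty$, choose $p_n$ so small that these three limits hold at $x_n$ with relative error at most $1/n$. Then (S12) applies with $t=b(1/p_n)x_n$. It shows that $\psi(x)\sim K_\alpha(\sqrt2x)^{1-\beta}$ as $x\to\infty$. The monotone density theorem gives the stated tail of $Q$. Thus $Q$ is the survival function of a positive random variable $Z_\alpha$.

Next fix $x>0$. For $z>0$ put $p'=1-e^{-zp}\sim zp$, so that $b(1/p')\sim z^{-1/(2\alpha)}b$ and $\lambda p'\Psi_{p',m}(bx)\le\lambda p'bx\to0$. Lemma S1, (S10) and the monotonicity of $S_{p',m}$ give
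$$\mathbb E\,e^{-zpN^0(0,bx]}=S_{p',m}(bx)\,e^{-\lambda p'\Psi_{p',m}(bx)}\to Q\big(z^{1/(2\alpha)}x\big)$$
for all but countably many $z$.

Since $Q(0+)=1$, the continuity theorem for Laplace transforms yields
$$pN^0(0,bx]\xrightarrow{d}x^{2\alpha}\Lambda,\qquad\mathbb Ee^{-z\Lambda}=Q(z^{1/(2\alpha)}).$$
In particular $Q$ is continuous, so $Q=\psi'$. Moreover $\Lambda>0$ almost surely, because $Q(\infty)=0$.

Finally, $\{T(u)>bx\}=\{N^0(0,bx]<\tau(u)\}$, and $\tau(u)$ is independent of $N^0$. Take $T_\theta$ in (1) independent of $\Lambda$. Then $\mathbb P(x^{2\alpha}\Lambda=T_\theta)=0$, and hence
$$\mathbb P(T(u)>bx)\to\mathbb P(x^{2\alpha}\Lambda<T_\theta)=\theta\,\mathbb Ee^{-\theta x^{2\alpha}\Lambda}=\theta\,Q\big(\theta^{1/(2\alpha)}x\big).\qquad∎$$

## References

Aurillard, A. (2026). Recurrence and capacity of stable branching random walks. arXiv:2608.30668.

Baras, P. and Pierre, M. (1984). Singularités éliminables pour des équations semi-linéaires. *Annales de l'Institut Fourier*, 34, 185–206.

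Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Brémaud, P. and Massoulié, L. (2001). Hawkes branching point processes without ancestors. *Journal of Applied Probability*, 38, 122–135.

El Euch, O. and Rosenbaum, M. (2019). The characteristic function of rough Heston models. *Mathematical Finance*, 29, 3–38.

Ferro, C. A. T. and Segers, J. (2003). Inference for clusters of extreme values. *Journal of the Royal Statistical Society B*, 65, 545–556.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11, 493–503.

Hees, K., Nayak, S. and Straka, P. (2021). Statistical inference for inter-arrival times of extreme events in bursty time series. *Computational Statistics & Data Analysis*, 155, 107096.

Jaisson, T. and Rosenbaum, M. (2016). Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. *Annals of Applied Probability*, 26, 2860–2882.

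Jusselin, P. and Rosenbaum, M. (2020). No-arbitrage implies power-law market impact and rough volatility. *Mathematical Finance*, 30, 1309–1336.

Kallenberg, O. (1977). Stability of critical cluster fields. *Mathematische Nachrichten*, 77, 7–43.

Kirchner, M. (2017). A note on critical Hawkes processes. arXiv:1706.03975.

Mathieu, C., Mendel, M., Hees, K. and Fried, R. (2023). Models for temporal clustering of extreme events with applications to mid-latitude winter cyclones. arXiv:2308.14625.

Pitman, E. J. G. (1968). On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. *Journal of the Australian Mathematical Society*, 8, 423–443.

Saichev, A. and Sornette, D. (2007). Theory of earthquake recurrence times. *Journal of Geophysical Research*, 112, B04313.

Sornette, D. (2026). Critical Hawkes processes with random fertilities: stationarity in law beyond infinite mean activity. arXiv:2605.24595.

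Zhu, Q. (2016). On the critical branching random walk I: branching capacity and visiting probability. arXiv:1611.10324.
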